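# User-Level Private Set Cover Is Equivalent to Online Set Cover, with Applications to Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private algorithm cannot publish a useful explicit set cover. Li, Nguyen and Vullikanti showed that it can publish a partial one, and asked what is possible without exceeding the budget. The known general guarantees deteriorate with the number of sets, so we ask for which set systems this dependence can be removed.

We answer this question for user-level privacy, where each user holds several elements which must be covered by a common set. A class of set systems has size-independent private covering algorithms if and only if online Set Cover has bounded cost on its instances of optimum one. When the online cost is bounded, $k$ privately chosen sets cover as many users as the best $k$ sets, up to an additive $O(k\log(n/\delta)/\epsilon)$. When it is unbounded, no constant number of privately chosen sets can reliably cover even one out of a constant number of users who all fit in one set. No assumption on VC or Littlestone dimension is made. For facility location, the theorem applies at the optimal radius. Once the radius is relaxed the equivalence fails: in general $m$-point metrics, the best approximation ratio with a size-independent number of outliers is $\Theta(\log m)$.

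## 1 Introduction

Covering problems decide where to put clinics, sensors and other public resources, and their inputs usually describe people. Differential privacy [10] limits what the published decision reveals about any one user. Two datasets are *neighboring* if one is obtained from the other by adding a user.

**Definition 1.1.** An algorithm $M$ is $(\epsilon,\delta)$-differentially private if, for all neighboring $X,X'$ and all events $E$,
$$\Pr[M(X)\in E]\le e^\epsilon\Pr[M(X')\in E]+\delta .$$

Gupta et al. [14] proved that a private explicit set cover must contain almost every set. Li, Nguyen and Vullikanti [17] avoided this by covering only a $\rho$ fraction of the $n$ users. With $m=O(n)$ sets, their approximation ratio is $O(\log^2 m\,\log(1/\delta)/(\epsilon(1-\rho)))$. They asked which assumptions on the set system are needed, and what can be done for facility location without opening extra sites.

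The exponential mechanism [18] respects a budget of $k$ sets and gives up $O(k\log m/\epsilon)$ users, whatever the set system. For some systems the factor $\log m$ is necessary, and for others there need be no dependence on $m$ at all. In this paper we determine which systems are of the second kind. We allow a user to hold any number of elements, all of which must lie in one chosen set. An example is a household whose members attend one clinic together. Our main contributions are:

- We show that the answer is given by an online game. Let $r$ be the number of times an online algorithm must change its set in order to keep covering a growing input that fits in one set. There is a private algorithm which uses at most $k$ sets and covers all but $O(2^{2^{r+2}}k\log(n/\delta)/\epsilon)$ of the optimal number of users (Theorem 2.8). For Partial Set Cover, it uses at most $\mathrm{OPT}$ sets. These bounds do not depend on the number of sets, the size of the universe, or the number of elements per user.

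- We prove the converse. If $r$ is unbounded on a class, then even the weakest size-independent guarantee is impossible, with any constant violation of the budget (Theorem 2.12). So the weakest guarantee implies the strongest one.

- We apply this to the vaccine distribution problem of [17] at the optimal radius. For $k$-supplier with a relaxed radius, we show that a ratio of $\Theta(\log m)$ is necessary and sufficient for a number of outliers independent of $m$ (Theorems 3.2 and 3.3).

Our algorithms are information-theoretic, and we make no claim about running time. They apply in particular when each user holds one element. The converse needs users with several elements, except for the systems in Remark 3.

### 1.1 Related Work

Explicit private covers were also studied by Hsu et al. [15] and Ene et al. [12] through linear programming. Ghazi et al. [13] gave an efficient $(1-1/e-\eta)$-approximation for maximum coverage with additive error $O(k\log m/(\eta\epsilon))$. These are worst-case results over all set systems.

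The closest result to ours is the equivalence of private and online learnability for binary classification, due to Alon, Livni, Malliaris and Moran [1] and Bun, Livni and Moran [5]. The bound in [5] was also doubly exponential, and has since been made nearly linear [19]. Those algorithms rely on bounded Littlestone dimension. A covering problem has no negative examples, and $r$ can equal $1$ while the VC dimension is arbitrarily large, so they do not apply here. Nor is such an equivalence automatic: outside total binary classes, online learnability need not imply private learnability [21].

Our game is a one-sided form of Angluin's learning from equivalence queries [2]. The plan of first making the output canonical and then making it private comes from [5]. Our labelings resemble LP-type problems [22], and Kaplan et al. [16] gave private algorithms for the special case of linear spans. Our lower bounds use the interior point problem [6] and the fingerprinting method [7, 20]. The main new ingredient is the closure of Section 2.1, which we use in both directions of the equivalence.

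### 1.2 Differential Privacy Background

We use post-processing, basic composition and group privacy, as in [11]. Throughout, $\epsilon\le1$ and $\delta,\beta\le 1/2$. We also need two known theorems.

**Theorem 1.2** (AboveThreshold [11]). *Let $q_1,\dots,q_J$ be queries of sensitivity at most $1$. There is an $(\epsilon,0)$-private algorithm with the following property. If some query is nonnegative, then with probability $1-\beta$ it returns an index $j$, no later than the first nonnegative query, with $q_j\ge -O(\log(J/\beta)/\epsilon)$.*

**Theorem 1.3** (Interior point [6]). *Suppose an algorithm maps $i_1,\dots,i_n\in[N]$ to a number in $[\min_j i_j,\max_j i_j]$ with probability at least $3/4$. If it is $(0.2,\,1/(50n^2))$-private with respect to changing one input, then $n=\Omega(\log^*N)$.*

## 2 User-Level Private Partial Set Cover

Let $\mathcal S$ be a nonempty, public family of subsets of a finite universe $\mathcal U$. The universe lists the elements that could occur. Which ones do occur is private.

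**Definition 2.1.** A *user* holds a set $x\subseteq\mathcal U$ and is *covered* by $S\in\mathcal S$ if $x\subseteq S$. A dataset $X$ consists of at most $n$ users, where $n$ is public. For $1\le k\le n$, let $\mathrm{opt}_k(X)$ be the largest number of users covered by $k$ sets. Partial Set Cover asks for the least $k$, denoted $\mathrm{OPT}$, with $\mathrm{opt}_k(X)\ge\rho|X|$.

Different users may hold the same elements. Call $A\subseteq\mathcal U$ *feasible* if some set of $\mathcal S$ contains it. A *group* is a possibly empty collection of users whose union is feasible.

**Definition 2.2.** The *online game* from a feasible set $A$ starts with $A$ revealed. An adversary repeatedly replaces the revealed set by a larger feasible set. The player must always hold a member of $\mathcal S$ containing the revealed set. Its first choice is free, and it may switch after each move. Let $r(A)$ be the smallest number of switches that a deterministic player can guarantee, and let $r(\mathcal S)=r(\emptyset)$.

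This is online Set Cover on inputs of optimum one, since the adversary can present everything revealed so far as the next user.

### 2.1 A Canonical Variant of the Online Algorithm

An online player may choose a set that identifies the first user it sees. To obtain privacy, we replace its choices by ones that rarely change when a user is removed. For feasible $A$, define
$$H(A)=\bigcup\{B\supseteq A:\ B\text{ is feasible and } r(B)=r(A)\}.$$

**Lemma 2.3.** *The set $H(A)$ is feasible and contains $A$. If $A\subseteq B$ are feasible, then $r(B)\le r(A)$, and in case of equality $H(B)\subseteq H(A)$.*

*Proof.* Fix an optimal strategy from $A$, with first choice $S$. If the adversary moves to $B$, the rest of this strategy is a strategy from $B$. It makes at most $r(A)$ further switches, and at most $r(A)-1$ if $B\not\subseteq S$. Hence $r(B)\le r(A)$ and $A\subseteq H(A)\subseteq S$. If $r(B)=r(A)$, every set in the union defining $H(B)$ also appears in the union defining $H(A)$. ∎

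So $H$ reverses inclusions between sets of equal value. It is not stable by itself, since $H(A)$ may shrink each time an element is added to $A$. We therefore iterate it. Put $A_0=A$ and $A_{l+1}=H(A_l)$. This sequence increases, so it is eventually equal to a feasible set $\mathrm{cl}(A)\supseteq A$. The *profile* of $A$ is the sequence $(r(A_0),r(A_1),\dots)$. We order profiles by comparing
$$(-r(A_0),\ r(A_1),\ -r(A_2),\ r(A_3),\ \dots)$$
lexicographically.

**Lemma 2.4.**

1. *The sets $A$ with $r(A)\le R$ have at most $2^{R+1}-1$ different profiles.*
2. *If $A\subseteq B$ are feasible, the profile of $A$ is at most that of $B$. If the profiles are equal, then $\mathrm{cl}(A)=\mathrm{cl}(B)$.*

*Proof.* A profile is nonincreasing. If $r(A_{l+1})=r(A_l)$, Lemma 2.3 gives $A_{l+2}\subseteq A_{l+1}$, so the sets are constant from index $l+1$ on. Thus a profile decreases strictly and then stays constant. It is determined by its set of values, a nonempty subset of $\{0,\dots,R\}$. This proves the first part.

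For the second part, suppose the two profiles agree at all indices below $l$. By induction and Lemma 2.3,
$$A_l\subseteq B_l\ \text{ if $l$ is even},\qquad B_l\subseteq A_l\ \text{ if $l$ is odd}.$$
If they first differ at index $l$, we get $r(A_l)>r(B_l)$ for even $l$ and $r(A_l)<r(B_l)$ for odd $l$. In both cases $A$ has the smaller profile.

If they never differ, a large even $l$ gives $\mathrm{cl}(A)\subseteq\mathrm{cl}(B)$, and a large odd $l$ gives the reverse inclusion. ∎

We also need each canonical choice to be determined by few users.

**Definition 2.5.** A *$(D,b)$-labeling* assigns to every group $Q$ a label $\ell(Q)=(\sigma(Q),h(Q))$, consisting of a set $\sigma(Q)\in\mathcal S$ and a height $h(Q)\in\{0,\dots,D-1\}$, such that:

- (L1) $\sigma(Q)$ covers every user in $Q$;
- (L2) if $Q\subseteq Q'$, then $h(Q)<h(Q')$ or $\ell(Q)=\ell(Q')$;
- (L3) every group has the same label as one of its subgroups of at most $b$ users.

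**Lemma 2.6.** *Every set system has a $(D,2^D)$-labeling with $D=2^{r(\mathcal S)+1}$.*

*Proof.* The profile and closure of a group are those of its union. Let $g(B)\in\{0,\dots,D-1\}$ be the position of the profile of $B$ in the order above. Call $B$ *short* if it has at most $2^{g(B)}$ users. The empty group is short.

Given $Q$, choose a short $B\subseteq Q$ with $g(B)$ as large as possible. Let $h(Q)=g(B)$, and let $\sigma(Q)$ be the first set, in a fixed order of $\mathcal S$, which contains $\mathrm{cl}(B)$.

Consider any $B'\subseteq Q$ with at most $2^{h(Q)}$ users. Then $B\cup B'$ has at most $2^{h(Q)+1}$ users. If $g(B\cup B')>h(Q)$, it would be short, contradicting the choice of $B$. So by Lemma 2.4,
$$g(B\cup B')=g(B)\quad\text{and}\quad\mathrm{cl}(B\cup B')=\mathrm{cl}(B).\tag{1}$$

If $B'$ is another valid choice for $B$, then (1) and symmetry give $\mathrm{cl}(B')=\mathrm{cl}(B)$. So the label is well defined. Taking $B'$ to be a single user gives (L1). If $Q\subseteq Q'$, then $B$ is also a short subgroup of $Q'$. Hence $h(Q')\ge h(Q)$, and in case of equality $B$ is a valid choice for $Q'$. This gives (L2). Finally $\ell(B)=\ell(Q)$, which gives (L3). ∎

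### 2.2 Algorithm via Penalized Selection

We run the exponential mechanism on the labels which the data generate. This range depends on the data, which would normally destroy privacy. We repair this by charging for height. If a label exists only because of one user, then dropping that user lowers the height and gives a much better score.

A *plan* for $X$ is a tuple $(Q_1,\dots,Q_k)$ of groups of users from $X$. Its *label vector* is $(\ell(Q_1),\dots,\ell(Q_k))$. Below, $|Q_1\cup\dots\cup Q_k|$ counts users.

> **Algorithm 1.**
> **Input:** a $(D,b)$-labeling, a dataset $X$, a budget $k$, and privacy parameters $(\epsilon,\delta)$.
>
> 1. Let $N=(n+1)^b$ and $z=1+\ln(kN/\delta)/\epsilon$.
> 2. Give each plan the value $|Q_1\cup\dots\cup Q_k|-z\sum_i h(Q_i)$.
> 3. Let $s_X(v)$ be the largest value of a plan with label vector $v$, or $-\infty$ if there is none.
> 4. Pick $v$ with probability proportional to $\exp(\epsilon\, s_X(v))$.
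>
> **Output:** the sets appearing in $v$.

**Lemma 2.7.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private. With probability $1-\beta$, its output covers at least $\mathrm{opt}_k(X)-kDz-\ln(1/\beta)/\epsilon$ users.*

*Proof.* By (L3), the groups in a dataset have at most $N$ different labels.

We begin with privacy. Let $X'$ be $X$ with a user $x$ added. Let $w,w'$ be the weights in step 4, let $Z,Z'$ be their totals, and let $P,P'$ be the resulting distributions. Every plan for $X$ is a plan for $X'$, so $w\le w'$. Call $v$ *fragile* if $w'(v)>e^\epsilon w(v)$.

Take a fragile $v$ and a plan for $X'$ attaining $s_{X'}(v)$. If deleting $x$ from all its groups changed no label, we would have $s_X(v)\ge s_{X'}(v)-1$. So deleting $x$ changes the label of some $Q_i$, and by (L2) it lowers the height.

Delete $x$ from this one group. The result is a plan for $X'$ whose label vector $v^*$ differs from $v$ in one coordinate, and
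$$s_{X'}(v^*)\ge s_{X'}(v)+z-1.$$
Each $v^*$ arises in this way from at most $kN$ fragile vectors. Therefore
$$P'(\text{fragile})\le kNe^{-\epsilon(z-1)}=\delta .$$

Since $Z\le Z'$, it follows that $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$. Summing over the vectors which are not fragile gives $(1-\delta)Z'\le e^\epsilon Z$. Hence $(1-\delta)P(E)\le e^\epsilon P'(E)$, and so $P(E)\le e^\epsilon P'(E)+\delta$.

For utility, let $Q_i$ be the users covered by the $i$-th set of an optimal solution. This plan has value at least $\mathrm{opt}_k(X)-kz(D-1)$. At most $N^k$ vectors have positive weight. So with probability $1-\beta$, the chosen score is within $(k\ln N+\ln(1/\beta))/\epsilon\le kz+\ln(1/\beta)/\epsilon$ of the maximum. By (L1), the number of users covered is at least the chosen score. ∎

**Theorem 2.8.** *Let $r=r(\mathcal S)$. For some*
$$\Delta=O\!\left(\frac{2^{2^{r+2}}}{\epsilon}\log\frac{n}{\beta\delta}\right),$$
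*there are $(\epsilon,\delta)$-differentially private algorithms which, with probability $1-\beta$, do the following.*

- *Given $k$, output at most $k$ sets covering at least $\mathrm{opt}_k(X)-k\Delta$ users.*
- *Given $\rho$, output at most $\mathrm{OPT}$ sets covering at least $\rho|X|-\mathrm{OPT}\cdot\Delta$ users, whenever $\mathrm{OPT}$ exists.*

*Proof.* The first statement follows from Lemmas 2.6 and 2.7, since $D\,2^D\le2^{2^{r+2}}$. For the second, apply Theorem 1.2 to the queries $\mathrm{opt}_k(X)-\rho|X|$ for $k=1,\dots,n$. This yields $k\le\mathrm{OPT}$ with $\mathrm{opt}_k(X)\ge\rho|X|-O(\log(n/\beta)/\epsilon)$. Then run the first algorithm, splitting $\epsilon$ and $\beta$ between the two steps. ∎

**Remark 1.** A small $r$ does not bound the VC dimension. Let $\mathcal T$ be any family of subsets of $V$. Take the sets $V\cup\{p_0\}$ and $T\cup\{p_T\}$ for $T\in\mathcal T$, where $p_0$ and the $p_T$ are distinct new elements. No set contains another, and $r\le1$.

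### 2.3 From Private to Online Covering

We next prove the converse. Privacy rules out a random adversary whose moves cannot be anticipated. We then use the closure again to turn this into a deterministic online strategy.

Fix $\eta\in(0,1)$. Every feasible set has *depth* at least $0$. A feasible $A$ has depth at least $s+1$ if there is a distribution over feasible sets $B\supseteq A$ of depth at least $s$ such that $\Pr[B\subseteq S]\le\eta$ for every $S\in\mathcal S$.

**Definition 2.9.** An *$(n,L)$-weak algorithm* is a $(0.1,\,1/(200n^2))$-differentially private algorithm which outputs at most $L$ sets. On every group of $n$ users, it must cover at least one user with probability at least $0.9$.

**Lemma 2.10.** *If $\mathcal S$ has an $(n,L)$-weak algorithm and $\eta=1/(10L)$, then the depth of $\emptyset$ is bounded by a function of $n$.*

*Proof.* Suppose the depth is at least $N$. Starting from $B_0=\emptyset$, sample a chain $B_1\subseteq\dots\subseteq B_N$ using the distributions in the definition. Given $B_1,\dots,B_i$, any fixed set contains $B_{i+1}$ with probability at most $\eta$.

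Given $i_1,\dots,i_n\in[N]$, run the weak algorithm on users holding $B_{i_1},\dots,B_{i_n}$. Return the largest $i$ such that some output set contains $B_i$, or $1$ if there is none. The chain does not depend on the input. Changing one input removes one user and adds another, so this procedure is $(0.2,\,1/(50n^2))$-private.

The users form a group, so the answer is at least $\min_j i_j$ with probability at least $0.9$. Let $a=\max_j i_j$. The answer exceeds $a$ only if an output set contains $B_{a+1}$. Given $B_1,\dots,B_a$, the output sets are independent of $B_{a+1}$, so this has probability at most $L\eta=0.1$. Thus we find an interior point with probability at least $0.8$, and Theorem 1.3 bounds $N$. ∎

**Lemma 2.11.** *There are numbers $R_s$, depending only on $s$ and $\eta$, such that every feasible $A$ of depth at most $s$ has $r(A)\le R_s$.*

*Proof.* We use induction, starting from the vacuous case $R_{-1}=-1$. Let $A$ have depth at most $s$, put $R=R_{s-1}$, and let
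$$\mathcal A=\{B\supseteq A:\ B\text{ is feasible and }r(B)>R\}.$$
We may assume $A\in\mathcal A$, since otherwise $r(A)\le R$. We will find boundedly many sets of $\mathcal S$ such that each member of $\mathcal A$ lies in one of them.

By induction, all members of $\mathcal A$ have depth at least $s$. Since $A$ does not have depth at least $s+1$, for every distribution on $\mathcal A$ some set contains the sample with probability more than $\eta$. By the minimax theorem, there is a distribution $p$ on $\mathcal S$ with
$$\Pr_{S\sim p}[B\subseteq S]\ge\eta\quad\text{for all }B\in\mathcal A .$$

Fix an inclusion-maximal $B\in\mathcal A$. Let $I_t$ be the intersection of $t$ independent samples from $p$, each conditioned on containing $B$. By maximality, either $I_t=B$ or $r(I_t)\le R$. So by Lemma 2.4, at most $G=2^{R+1}$ profiles occur among all outcomes of all the $I_t$. Let $g(I)\in\{0,\dots,G-1\}$ be the position of the profile of $I$ among them.

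The differences $\mathbb E\,g(I_t)-\mathbb E\,g(I_{2t})$ for $t=1,2,4,\dots,2^{4G-1}$ sum to less than $G$. So one of them is at most $1/4$. For this $t$, let $I,I'$ be independent copies of $I_t$. Then $I\cap I'$ is distributed as $I_{2t}$.

By Lemma 2.4, both $g(I)-g(I\cap I')$ and $g(I')-g(I\cap I')$ are nonnegative integers. Each has mean at most $1/4$, so both vanish with probability at least $1/2$. In that event,
$$\mathrm{cl}(I)=\mathrm{cl}(I\cap I')=\mathrm{cl}(I').$$
A distribution with collision probability at least $1/2$ has an atom of mass at least $1/2$. So there is a feasible $K\supseteq B$ with $\Pr[\mathrm{cl}(I_t)=K]\ge1/2$.

Now remove the conditioning. The closure of the intersection of $t$ independent samples from $p$ equals $K$ with probability at least $\eta^t/2$. This experiment depends on $t$ but not on $B$. So, as $B$ varies, at most
$$M=\left\lceil 8G\,\eta^{-2^{4G}}\right\rceil$$
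different sets $K$ occur. Choose a member of $\mathcal S$ containing each of them.

While the revealed set is in $\mathcal A$, the player holds one of these $M$ sets and switches only when forced. It never returns to an abandoned set. When the revealed set leaves $\mathcal A$, the player changes to an optimal strategy, which makes at most $R$ further switches. We can therefore take $R_s=R+M$. ∎

**Theorem 2.12.** *For any class of finite set systems, the following are equivalent.*

1. *$r(\mathcal S)$ is bounded on the class.*
2. *There is a constant $C$ such that, for every system in the class and all $n,k,\epsilon,\delta,\beta$, some $(\epsilon,\delta)$-differentially private algorithm outputs at most $k$ sets which, with probability $1-\beta$, cover at least $\mathrm{opt}_k(X)-\frac{Ck}{\epsilon}\log\frac n{\beta\delta}$ users.*
3. *There are constants $n$ and $L$ such that every system in the class has an $(n,L)$-weak algorithm.*

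*Proof.* Theorem 2.8 shows that (1) implies (2). To get (3) from (2), take $k=L=1$, $\epsilon=\beta=0.1$ and $\delta=1/(200n^2)$. The loss is $O(C\log n)$, which is less than $n$ for a large constant $n$. Lemmas 2.10 and 2.11 show that (3) implies (1). ∎

**Remark 2.** Randomized online players give the same classes. If $r$ is unbounded, then by Lemma 2.11 so is the depth for $\eta=1/2$. A random chain of length $N$, as in Lemma 2.10, forces any player to switch at least $N/2$ times in expectation.

**Remark 3.** Suppose there is a constant $j$ such that every feasible $A$ has a subset of at most $j$ elements lying in exactly the same sets as $A$. Intervals, and boxes in fixed dimension, are examples. Then (1) is also equivalent to (2) for users holding one element each. Indeed, replace each of $n$ users by at most $j$ single-element users and apply group privacy. For large $n$, fewer than $n$ of the new users are missed, so some original user is covered and (3) holds.

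## 3 An Application to Facility Location

In the vaccine distribution problem of [17], each person visits a set of locations in a finite metric space. A site serves the person at radius $R$ if it is within distance $R$ of one of these locations. Let $\mathcal U$ be the public set of possible itineraries. Let $\mathcal S_R$ contain, for each site, the itineraries it serves at radius $R$. A user is a person, or a household which must be served by one site. When each user is one person at one location, this is $k$-supplier with outliers.

**Theorem 3.1.** *Fix $J$ candidate radii, and suppose $r(\mathcal S_R)\le r$ for each of them. Let $R^*$ be the smallest candidate at which $k$ sites can serve $\rho|X|$ users. There is an $(\epsilon,\delta)$-differentially private algorithm which opens at most $k$ sites and, with probability $1-\beta$, serves at least*
$$\rho|X|-O\big(k\Delta+\log(J/\beta)/\epsilon\big)$$
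*users at radius $R^*$. Here $\Delta$ is as in Theorem 2.8.*

*Proof.* Apply Theorem 1.2 to the queries $\mathrm{opt}_k(X)-\rho|X|$, computed in $\mathcal S_R$ for increasing $R$. This gives a radius $R\le R^*$. Then apply Theorem 2.8 to $\mathcal S_R$, splitting $\epsilon$ and $\beta$ between the two steps. ∎

In a general metric, we can remove the dependence on $m$ from the number of outliers by relaxing the radius. We use the following theorem on padded decompositions [3, 8]. For every $m$-point metric and every $R$, there is a random partition into parts of diameter $O(R\log m)$ such that each ball of radius $R$ lies in one part with probability at least $1/2$.

**Theorem 3.2.** *For $k$-supplier on any $m$-point metric and any $R$, there is an $(\epsilon,\delta)$-differentially private algorithm which opens at most $k$ sites. With probability $1-\beta$, it serves at radius $O(R\log m)$ as many clients as the best $k$ sites serve at radius $R$, up to an additive $O(k\log^3(n/(\beta\delta))/\epsilon)$.*

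*Proof.* Draw $J=\lceil\log_2(2k/\beta)\rceil$ independent partitions, and let $\mathcal S$ consist of the parts which contain a site. With probability $1-\beta/2$, each of the $k$ optimal balls lies in such a part.

A nonempty group $Q$ lies in $c(Q)\in[J]$ members of $\mathcal S$. Put $h(Q)=J+1-c(Q)$ and $h(\emptyset)=0$, and let $\sigma(Q)$ be the first part containing $Q$. Nested groups of equal height lie in the same parts, which gives (L2). For (L3), keep one client and add at most $J-1$ others, each excluding a part that does not contain $Q$. So this is a $(J+1,J)$-labeling. Apply Lemma 2.7 and open one site in each output part. ∎

### 3.1 Lower Bounds

At the optimal radius, the hypothesis of Theorem 3.1 already fails on the line. Put sites at $1,\dots,m$ and take $R=m$. A person at $a-m$ is served by the sites up to $a$, and a person at $a+m$ by the sites from $a$ on. So a household of two can demand any interval of sites. By keeping the larger side of the player's site, the adversary forces $\lfloor\log_2m\rfloor$ switches. Theorem 2.12 then rules out a size-independent guarantee with any constant number of sites.

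With a relaxed radius, the online problem becomes trivial. If all clients lie within $R$ of some site, then a site within $R$ of the first client serves everyone at radius $3R$. The private problem does not become trivial, and the ratio in Theorem 3.2 is optimal.

**Theorem 3.3.** *Consider the Hamming cube $\{0,1\}^d$ with a site at each of its $m=2^d$ points, and let $R=400n^2$. Suppose a $(1,\,1/(100n))$-differentially private algorithm opens one site. Suppose that, for any $n$ clients in a ball of radius $R$, this site is within $tR$ of some client with probability at least $0.99$. Then*
$$t+1>\frac{\log_2 m}{4\cdot10^5\,n^2}.$$

*Proof.* Assume instead that $(t+1)R\le d/1000$, and put $T=d/(100n^2)$. Draw $\lambda_1,\dots,\lambda_d$ independently with density $f(\lambda)=(T-|\lambda|)/T^2$ on $[-T,T]$. Let $p_j=1/(1+e^{-\lambda_j})$ and $c_j=\mathbf 1[\lambda_j>0]$. Given these, draw the coordinates $x_{ij}$ of the clients independently, with $\Pr[x_{ij}=1]=p_j$. Since $f\le1/T$,
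$$\Pr[x_{ij}\ne c_j]\le 2/T,\qquad \mathbb E[p_j(1-p_j)]\le1/T .$$

By a Chernoff bound, all clients are within $R$ of $c$ with probability at least $0.999$. So the output $y$ has expected distance at most $0.012d$ from $c$. Define $Z_i=\sum_j y_j(x_{ij}-p_j)$. We bound $\sum_i\mathbb EZ_i$ in two ways.

First we use accuracy. Let $g(\lambda)$ and $u(\lambda)$ be the averages over $j$ of $\Pr[y_j=1\mid\lambda_j=\lambda]$ and $\Pr[y_j\ne c_j\mid\lambda_j=\lambda]$. Then $\int fu\le0.012$. Since $f\ge0.1/T$ on $[-0.9T,0.9T]$, we get $\int_{-T}^Tu\le0.32T$. The derivative of the log-likelihood of the clients with respect to $\lambda_j$ is $\sum_i(x_{ij}-p_j)$. Integration by parts therefore gives
$$\sum_i\mathbb EZ_i=d\int fg'=\frac d{T^2}\left(\int_0^Tg-\int_{-T}^0g\right)=\frac d{T^2}\left(T-\int_{-T}^Tu\right)\ge68n^2 .$$

Next we use privacy. Define $Z_i'$ like $Z_i$, but with the output of a run without client $i$. Given the $\lambda_j$, that output is independent of $x_i$. So $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt{d/T}=10n$.

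Both $|Z_i|$ and $|Z_i'|$ are at most $W_i=\sum_j|x_{ij}-p_j|$, and $\mathbb EW_i\le2d/T=200n^2$. Condition on the $\lambda_j$ and the clients, and apply Definition 1.1 to the tails of the positive and negative parts of $Z_i$. Taking expectations, with $\delta=1/(100n)$,
$$\mathbb EZ_i\le\mathbb EZ_i'+(e-1)\,\mathbb E|Z_i'|+2\delta\,\mathbb EW_i\le24n .$$
So $\sum_i\mathbb EZ_i\le24n^2$, a contradiction. ∎

## 4 Discussion

We have characterized the set systems on which explicit covers can be published with user-level privacy at a cost independent of the size of the system. They are those on which online covering has bounded cost, and on them the budget never has to be exceeded. Several questions remain:

- Our loss is doubly exponential in $r$. Can it be made polynomial in $r$, and can it be achieved efficiently?
- For users holding one element, we prove the converse only for the systems in Remark 3. Is there a similar equivalence for all systems when a constant violation of the budget is allowed?
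- Theorems 3.2 and 3.3 determine the best ratio when the number of outliers is independent of $m$. What is the exact trade-off between the two for smaller ratios?
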